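\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
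\newcommand{\bff}{\mathbf{f}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\Aad}{\mathscr{A}_{\mathrm{ad}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Optimality Conditions for the 2D Tidal Dynamics System]{A Short Proof of the First Order Optimality Conditions for the Two Dimensional Tidal Dynamics System with Unconstrained Distributed Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tidal dynamics system, optimal control, adjoint system, Euler--Lagrange equation}
\subjclass[2020]{49K20, 35Q35, 49J20}

\begin{abstract}
We give a short proof of Mohan's first order necessary conditions for the tidal dynamics equations in a bounded planar domain, with a quadratic cost and a control ranging over all of $\rL^2(0,T;\HH^{-1}(\Omega))$. At any optimal triplet, the adjoint system has a unique weak solution $(\bp,\varphi)$, and the optimal control equals $\Delta\bp$. The proof varies the velocity and reads the control off the momentum equation. It needs no Galerkin approximation, no solution of the linearized system and no differentiability of the control-to-state map. The adjoint system is formed with the Fr\'echet derivative of the bottom friction, which is a matrix. The original paper records a scalar expression for this derivative, and we show by an example that the conclusion fails if that expression is used.
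\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

The tidal dynamics model of Marchuk and Kagan \cite{MK} describes long waves in an ocean basin under the action of rotation, turbulent viscosity and quadratic bottom friction. Its distributed optimal control was studied by Mohan \cite{Mo}, whose main theorem expresses an optimal control through the solution of an adjoint system. In this article we prove that theorem by one expansion of the cost functional and one application of Gronwall's inequality.

Let $\Omega\subset\R^2$ be the basin and $h$ its depth. After a given extension $\bw^0$ of the boundary flow has been subtracted, the tidal flow $\bu$ and the elevation $\xi$ satisfy
\begin{equation}\label{state}
\left\{
\begin{aligned}
\partial_t\bu+\A\bu+\B(\bu)+\nabla\xi&=\bff+\U&&\text{in }\Omega\times(0,T),\\
\partial_t\xi+\dv(h\bu)&=0&&\text{in }\Omega\times(0,T),\\
\bu&=\mathbf 0&&\text{on }\partial\Omega\times(0,T),\\
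\bu(0)=\bu_0,\quad \xi(0)&=\xi_0&&\text{in }\Omega,
\end{aligned}
\right.
\end{equation}
where $\bff$ is a known force, $\U$ is the control, and
\begin{equation}\label{AB}
\A\bu=-\alpha\Delta\bu+\beta\,\mathbf k\times\bu,\qquad
\B(\bu)=\gamma|\bu+\bw^0|(\bu+\bw^0),\qquad \gamma=\frac rh .
\end{equation}
Here $\mathbf k\times\bu=(-u_2,u_1)$, and $\alpha$, $\beta$, $r$ are the viscosity, the Coriolis parameter and the friction factor. One minimizes the quadratic cost \eqref{cost} over all $\U\in\rL^2(0,T;\HH^{-1}(\Omega))$. The result in question is \cite[Theorem 3.4]{Mo}, our Theorem \ref{main}. It says that, for data as in Assumption \ref{ass}, the adjoint system at an optimal triplet $(\bu^*,\xi^*,\U^*)$ has a unique weak solution $(\bp,\varphi)$, and that $\U^*=\Delta\bp$.

The statement needs one correction. The adjoint system contains the Fr\'echet derivative $\B'(\bu)$, which \cite[Lemma 2.2(vi)]{Mo} identifies with multiplication by $2\gamma|\bu+\bw^0|$. For vector fields the derivative is the matrix \eqref{Bprime} instead. We prove the theorem with this derivative. Example \ref{ex} shows that the theorem is false with the scalar expression, so the correction cannot be avoided.

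We now turn to earlier work. Weak solutions of \eqref{state} are constructed in \cite{MK,MMS}, and optimal controls for a stochastic version in \cite{AMM}. The proof in \cite{Mo} follows the scheme used for the Navier--Stokes equations in \cite{AT}. It solves the linearized and the adjoint systems by Galerkin approximation, proves that the control-to-state map is Lipschitz continuous and then G\^ateaux differentiable, and concludes by duality \cite[Theorems 2.7 and 3.3, Lemmas 3.5 and 3.6]{Mo}. In \cite{Mo2}, a maximum principle for a distributed control problem for the same system is obtained from viscosity solutions of a Hamilton--Jacobi equation.

Our proof uses none of these steps. The control space is the very space in which the momentum equation holds, so every velocity of finite energy with the right initial value is produced by some control. We may therefore vary the velocity freely. The two adjoint variables are defined by explicit formulas, one of which is the desired relation $\U^*=\Delta\bp$. The adjoint momentum equation and its terminal condition then appear as the Euler--Lagrange equation, in the integrated form of du Bois-Reymond.

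The idea of eliminating the control is not new. In weak constraint data assimilation \cite{Sa,Be}, applied to tides in \cite{EBF}, one minimizes over states and introduces the adjoint variable as a weighted residual of the dynamics. Working with state--control pairs in place of a solution map is also the viewpoint of Lions \cite{Li}. The closest rigorous results we know concern linear equations. Langer, Steinbach, Tr\"oltzsch and Yang \cite{LSTY} treat the heat equation with controls in $\rL^2(0,T;\rH^{-1}(\Omega))$. Langer, L\"oscher, Steinbach and Yang \cite[Section 2.1]{LLSY} write the cost as a function of the state when the state operator is a linear isomorphism. Our contribution is to carry out this reduction for the nonlinear coupled system \eqref{state}, where it also yields the existence and regularity of the adjoint state. The method depends on the control being unconstrained and distributed over all of $\Omega$. We do not treat the other results of \cite{Mo}, namely the existence of minimizers, their uniqueness for small $T$, and the initial data problem.

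Section \ref{sec2} fixes the spaces and operators. Section \ref{sec3} formulates the control problem, proves Theorem \ref{main}, and closes with the example.

\section{Mathematical Formulation}\label{sec2}

\subsection{Functional setting}
We write $\LL^p$, $\HH_0^1$, $\HH^{-1}$ for the usual spaces of $\R^2$-valued functions or distributions on $\Omega$, and $\rL^2$ for the scalar Lebesgue space. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ denote the inner product and norm of $\rL^2$ or $\LL^2$, and $\langle\cdot,\cdot\rangle$ is the duality pairing. The letter $C$ denotes constants depending only on $\Omega$, $h$, $r$ and $\alpha$.

\begin{assumption}\label{ass}
The domain $\Omega\subset\R^2$ is bounded and smooth, $T,\alpha,r>0$, $\beta\in\R$, and $h\in\rC^1(\overline\Omega)$ is strictly positive. The data of \eqref{state} and the targets in \eqref{cost} satisfy
\begin{gather*}
\bw^0\in\rL^\infty(0,T;\LL^2)\cap\rL^2(0,T;\LL^4),\qquad \bff\in\rL^2(0,T;\HH^{-1}),\\
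\bu_0,\bu^f\in\LL^2,\qquad \xi_0,\xi^f\in\rL^2,\qquad \bu_d\in\rL^2(0,T;\LL^2),\qquad \xi_d\in\rL^2(0,T;\rL^2).
\end{gather*}
\end{assumption}

This assumption is in force throughout. It covers the smooth $\bw^0$ of \cite{Mo}, as well as the less regular $\bw^0$ of \cite[Remark 2.6(1)]{Mo}.

The norm of $\HH_0^1$ is $\|\nabla\bv\|$, and $\HH^{-1}$ carries the dual norm. By the Riesz theorem, $\Delta:\HH_0^1\to\HH^{-1}$ is an isometric isomorphism, and
\begin{equation}\label{riesz}
(\Delta\bp,\V)_{\HH^{-1}}=-\langle\V,\bp\rangle\qquad(\bp\in\HH_0^1,\ \V\in\HH^{-1}).
\end{equation}
Put
\begin{gather*}
\cV=\rL^2(0,T;\HH_0^1),\qquad \cV'=\rL^2(0,T;\HH^{-1}),\\
\cW=\{\bv\in\cV:\partial_t\bv\in\cV'\},\qquad \cZ=\rH^1(0,T;\rL^2)\subset\rC([0,T];\rL^2).
\end{gather*}
We use two textbook facts. The first is the Sobolev embedding $\HH_0^1\subset\LL^4$. The second is \cite[Section 5.9.2, Theorem 3]{Ev}: each $\bv\in\cW$ has a representative in $\rC([0,T];\LL^2)$, and $\|\bv\|^2$ is absolutely continuous with derivative $2\langle\partial_t\bv,\bv\rangle$.

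Finally, let $X$ be a Hilbert space, $a\in X'$, $g\in\rL^2(0,T;X')$, and $y\in\rH^1(0,T;X)$ with $y(0)=0$. Writing $y(t)=\int_0^t\partial_ty(s)\dd s$ and applying Fubini's theorem gives
\begin{equation}\label{fub}
\langle a,y(T)\rangle+\int_0^T\langle g,y\rangle\dd t
=\int_0^T\Big\langle a+\int_t^Tg(s)\dd s,\ \partial_ty(t)\Big\rangle\dd t .
\end{equation}

\subsection{Linear operators}
Set $\widetilde\A\bp=-\alpha\Delta\bp-\beta\,\mathbf k\times\bp$. Both $\A$ and $\widetilde\A$ are bounded from $\HH_0^1$ to $\HH^{-1}$, and
\[
\langle\A\bv,\bp\rangle=\langle\widetilde\A\bp,\bv\rangle,\qquad
\langle\A\bv,\bv\rangle=\langle\widetilde\A\bv,\bv\rangle=\alpha\|\nabla\bv\|^2 .
\]
The operators $\nabla$ and $h\nabla$ are bounded from $\rL^2$ to $\HH^{-1}$, with
\[
\langle\nabla\eta,\bv\rangle=-(\eta,\dv\bv),\qquad \langle h\nabla\eta,\bv\rangle=-(\eta,\dv(h\bv)).
\]

\subsection{Nonlinear operator}
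For $\bz,\by\in\R^2$, let $b(\bz)=|\bz|\bz$ and $b'(\bz)\by=|\bz|\by+(\bz\cdot\by)\widehat\bz$, where $\widehat\bz=\bz/|\bz|$ for $\bz\ne\mathbf 0$ and $\widehat{\mathbf 0}=\mathbf 0$.

\begin{lemma}\label{lemb}
The matrix $b'(\bz)$ is symmetric, its eigenvalues are $|\bz|$ and $2|\bz|$, and
\[
|b(\bz+\by)-b(\bz)-b'(\bz)\by|\le|\by|^2 .
\]
\end{lemma}

\begin{proof}
The first two claims are clear from the definition. Put $d=|\bz+\by|-|\bz|$, so that $|d|\le|\by|$. Squaring $|\bz|+d=|\bz+\by|$ gives $d|\bz|-\bz\cdot\by=\frac12(|\by|^2-d^2)$. Hence
\[
b(\bz+\by)-b(\bz)-b'(\bz)\by=d\,\by+\tfrac12(|\by|^2-d^2)\,\widehat\bz ,
\]
and this vector has length at most $|d||\by|+\frac12(|\by|^2-d^2)\le|\by|^2$.
\end{proof}

We define
\begin{equation}\label{Bprime}
\B'(\bu)\bv=\gamma\,b'(\bu+\bw^0)\bv,\qquad \bR(\bu,\bv)=\B(\bu+\bv)-\B(\bu)-\B'(\bu)\bv .
\end{equation}
By the lemma, $\B'(\bu)$ is symmetric and nonnegative, and pointwise
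\begin{equation}\label{pt}
|\B'(\bu)\bv|\le2\gamma|\bu+\bw^0||\bv|,\qquad |\bR(\bu,\bv)|\le\gamma|\bv|^2 .
\end{equation}
In particular, for a.e.\ fixed time, $\B'(\bu)$ is the Fr\'echet derivative of $\B:\LL^4\to\LL^2$ at $\bu$.

H\"older's inequality and the Sobolev embedding give $\|\mathbf F\|_{\HH^{-1}}\le C\|\by\|\,\|\bz\|_{\LL^4}$ whenever $|\mathbf F|\le|\by||\bz|$. For $\bu\in\cW$ we have $\bu+\bw^0\in\rL^\infty(0,T;\LL^2)\cap\rL^2(0,T;\LL^4)$. It follows that $\B(\bu)\in\cV'$ and that
\begin{equation}\label{bounds}
\B'(\bu)\bp\in\cV'\quad(\bp\in\cV),\qquad
\|\bR(\bu,\bv)\|_{\cV'}\le C\|\bv\|_{\rL^\infty(0,T;\LL^2)}\|\bv\|_{\cV}\quad(\bv\in\cW).
\end{equation}

\section{Optimal Control Problem}\label{sec3}

The cost functional of \cite{Mo} is
\begin{equation}\label{cost}
\begin{aligned}
\J(\bu,\xi,\U)&=\frac12\int_0^T\Big(\|\bu-\bu_d\|^2+\|\nabla\bu\|^2+\|\xi-\xi_d\|^2+\|\U\|_{\HH^{-1}}^2\Big)\dd t\\
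&\quad+\frac12\|\bu(T)-\bu^f\|^2+\frac12\|\xi(T)-\xi^f\|^2 .
\end{aligned}
\end{equation}
We write $\J_0$ for the same functional with all four targets equal to zero.

\begin{definition}[Admissible class]\label{adm}
The class $\Aad$ consists of the triplets $(\bu,\xi,\U)\in\cW\times\cZ\times\cV'$ that take the initial values in \eqref{state} and satisfy its first two equations, in $\HH^{-1}$ and $\rL^2$ respectively, for a.e.\ $t$. An \emph{optimal triplet} is a minimizer of $\J$ on $\Aad$.
\end{definition}

This is the admissible class of \cite{Mo}; see Remark \ref{rem}(1).

\subsection{The adjoint system}
The adjoint system at $(\bu,\xi)\in\cW\times\cZ$ is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
-\partial_t\bp+\widetilde\A\bp+\B'(\bu)\bp-h\nabla\varphi&=\bu-\bu_d-\Delta\bu&&\text{in }\HH^{-1},\\
-\partial_t\varphi-\dv\bp&=\xi-\xi_d&&\text{in }\rL^2,\\
\bp(T)=\bu(T)-\bu^f,\quad\varphi(T)&=\xi(T)-\xi^f .
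\end{aligned}
\right.
\end{equation}
A \emph{weak solution} is a pair $(\bp,\varphi)\in\cW\times\cZ$ that takes the terminal values and satisfies the two equations for a.e.\ $t$.

\subsection{First order necessary conditions of optimality}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $(\bu^*,\xi^*,\U^*)\in\Aad$ be any optimal triplet. Then the adjoint system \eqref{adj} at $(\bu^*,\xi^*)$, with $\B'$ the Fr\'echet derivative \eqref{Bprime}, has exactly one weak solution
\[
(\bp,\varphi)\in\cW\times\cZ\subset\big(\rC([0,T];\LL^2)\cap\rL^2(0,T;\HH_0^1)\big)\times\rC([0,T];\rL^2),
\]
and
\[
\U^*(t)=\Delta\bp(t)\quad\text{in }\HH^{-1},\ \text{for a.e. }t\in[0,T].
\]
\end{theorem}

To prove it, we associate with any $(\bu,\xi,\U)\in\Aad$ the functions
\begin{equation}\label{def}
\left\{
\begin{aligned}
\bp&=\Delta^{-1}\U\in\cV,\\
\varphi(t)&=\xi(T)-\xi^f+\int_t^T(\dv\bp+\xi-\xi_d)\dd s,\qquad\varphi\in\cZ,\\
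\bG&=\bu-\bu_d-\Delta\bu-\widetilde\A\bp-\B'(\bu)\bp+h\nabla\varphi\in\cV' .
\end{aligned}
\right.
\end{equation}
The last inclusion uses \eqref{bounds}. By construction, $\U=\Delta\bp$, and $\varphi$ satisfies its equation and its terminal condition in \eqref{adj}. What remains of \eqref{adj} is $-\partial_t\bp=\bG$ and $\bp(T)=\bu(T)-\bu^f$. Both will follow from the next identity.

\begin{lemma}\label{inc}
Let $(\bu,\xi,\U)\in\Aad$. For $\bv\in\cW$ with $\bv(0)=\mathbf 0$, put
\[
\eta(t)=-\int_0^t\dv(h\bv)\dd s,\qquad \V=\partial_t\bv+\A\bv+\B'(\bu)\bv+\nabla\eta+\bR(\bu,\bv).
\]
The triplets $(\bu+\bv,\xi+\eta,\U+\V)$ so obtained are exactly the elements of $\Aad$, and
\begin{equation}\label{id}
\J(\bu+\bv,\xi+\eta,\U+\V)-\J(\bu,\xi,\U)=\Lambda(\bv)+\J_0(\bv,\eta,\V)-\int_0^T\langle\bR(\bu,\bv),\bp\rangle\dd t,
\end{equation}
where
\[
\Lambda(\bv)=(\bu(T)-\bu^f,\bv(T))+\int_0^T\big(\langle\bG,\bv\rangle-\langle\partial_t\bv,\bp\rangle\big)\dd t .
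\]
\end{lemma}

\begin{proof}
We have $\eta\in\cZ$ and, by \eqref{bounds}, $\V\in\cV'$. The formulas for $\eta$ and $\V$ are the differences of the state equations for the two triplets. This proves the first claim.

Expand the squares in \eqref{cost} and use \eqref{riesz}. The left side of \eqref{id} equals $\J_0(\bv,\eta,\V)$ plus
\[
\int_0^T\big(\langle\bu-\bu_d-\Delta\bu,\bv\rangle+(\xi-\xi_d,\eta)-\langle\V,\bp\rangle\big)\dd t+(\bu(T)-\bu^f,\bv(T))+(\xi(T)-\xi^f,\eta(T)).
\]
In this expression we substitute
\[
-\langle\V,\bp\rangle=-\langle\partial_t\bv+\bR(\bu,\bv),\bp\rangle-\langle\widetilde\A\bp+\B'(\bu)\bp,\bv\rangle+(\dv\bp,\eta).
\]
By \eqref{fub} with $X=\rL^2$, the terms containing $\eta$ add up to
\[
(\xi(T)-\xi^f,\eta(T))+\int_0^T(\dv\bp+\xi-\xi_d,\eta)\dd t=\int_0^T(\varphi,\partial_t\eta)\dd t=\int_0^T\langle h\nabla\varphi,\bv\rangle\dd t .
\]
The terms paired with $\bv$ under the integral now sum to $\langle\bG,\bv\rangle$, which gives \eqref{id}.
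\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We drop the asterisks and define $\bp$, $\varphi$, $\bG$ by \eqref{def}.

\emph{Existence.} Given $\by\in\cV$, put $\bv(t)=\int_0^t\by\dd s$ and apply Lemma \ref{inc} to $\tau\bv$, $\tau\in\R$. As $\tau\to0$, \eqref{bounds} gives $\|\bR(\bu,\tau\bv)\|_{\cV'}=O(\tau^2)$, so the increments of all three components of the triplet are $O(\tau)$. The right side of \eqref{id} is therefore $\tau\Lambda(\bv)+O(\tau^2)$. It is nonnegative for both signs of $\tau$, whence $\Lambda(\bv)=0$. By \eqref{fub} with $X=\HH_0^1$, this reads
\[
\int_0^T\Big\langle\bu(T)-\bu^f+\int_t^T\bG(s)\dd s-\bp(t),\ \by(t)\Big\rangle\dd t=0 .
\]
Since $\by\in\cV$ is arbitrary,
\[
\bp(t)=\bu(T)-\bu^f+\int_t^T\bG(s)\dd s\quad\text{in }\HH^{-1},\ \text{for a.e. }t .
\]
Thus $-\partial_t\bp=\bG\in\cV'$, so $\bp\in\cW$, and its continuous representative satisfies $\bp(T)=\bu(T)-\bu^f$. Hence $(\bp,\varphi)$ is a weak solution of \eqref{adj} with $\U=\Delta\bp$.

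\emph{Uniqueness.} Let $(\bq,\chi)$ be the difference of any two weak solutions, and put $E=\|\bq\|^2+\|\chi\|^2$. Test the two homogeneous equations with $\bq$ and $\chi$ and add. Since $\B'(\bu)\ge0$,
\begin{equation}\label{gron}
-\tfrac12E'+\alpha\|\nabla\bq\|^2\le\big(\chi,\dv((1-h)\bq)\big)\le\alpha\|\nabla\bq\|^2+CE ,
\end{equation}
where the last step uses the inequalities of Poincar\'e and Young. As $E(T)=0$, Gronwall's inequality gives $E\equiv0$.
\end{proof}

\begin{remark}\label{rem}
(1) In \cite{Mo}, the state of an admissible triplet is described as the unique weak solution for its control, and weak solutions are required to satisfy an energy equality. Both properties follow from Definition \ref{adm}. Testing \eqref{state} with $h\bu$ and $\xi$ cancels the coupling terms and gives the energy equality
\[
\frac{\mathrm d}{\mathrm dt}\big(\|\sqrt h\,\bu\|^2+\|\xi\|^2\big)+2\langle\A\bu+\B(\bu)-\bff-\U,h\bu\rangle=0 .
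\]
Next, $b$ is monotone because $b'\ge0$. So the difference $(\bq,\chi)$ of two states with the same control satisfies \eqref{gron} with $E'$ in place of $-E'$. Since $E(0)=0$, the two states coincide.

(2) By \eqref{riesz}, for a.e.\ $t$ and every $\mathrm W\in\HH^{-1}$,
\[
\tfrac12\|\mathrm W\|_{\HH^{-1}}^2+\langle\mathrm W,\bp(t)\rangle-\tfrac12\|\U^*(t)\|_{\HH^{-1}}^2-\langle\U^*(t),\bp(t)\rangle=\tfrac12\|\mathrm W-\U^*(t)\|_{\HH^{-1}}^2\ge0 .
\]
This is Pontryagin's minimum principle in the form given in \cite[Remark 3.7]{Mo}.

(3) The proof compares $\U^*$ only with controls that tend to it in $\cV'$. The theorem therefore holds for local minimizers as well.
\end{remark}

\subsection{Failure of the scalar formula}
This subsection is not needed for Theorem \ref{main}. It shows that $\B'(\bu)$ cannot be replaced there by $2\gamma|\bu+\bw^0|$. We verify global optimality through the smallness of the adjoint state, a device used for semilinear elliptic problems in \cite{ADH}.

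\begin{example}\label{ex}
Let $\bw^0=\mathbf 0$, and fix a nonzero $\psi\in\rC_c^\infty(\Omega)$ with $\gamma|\psi|\le\frac14$. Put
\[
\bu=(\psi,0),\qquad \xi(t)=-t\dv(h\bu),\qquad \bp=(0,\psi),\qquad \U=\Delta\bp .
\]
Choose the data
\begin{gather*}
\bu_0=\bu,\qquad \xi_0=0,\qquad \bff=\A\bu+\B(\bu)+\nabla\xi-\U,\\
\bu_d=\bu-\Delta\bu-\widetilde\A\bp-\B'(\bu)\bp,\qquad \xi_d=\xi+\dv\bp,\qquad \bu^f=\bu-\bp,\qquad \xi^f=\xi(T).
\end{gather*}
Then Assumption \ref{ass} holds, $(\bu,\xi,\U)\in\Aad$, and \eqref{def} gives $\varphi=0$ and $\bG=\mathbf 0$. Since $\bp$ does not depend on time, every $\bv\in\cW$ with $\bv(0)=\mathbf 0$ satisfies
\[
\Lambda(\bv)=(\bp,\bv(T))-\int_0^T\langle\partial_t\bv,\bp\rangle\dd t=0 .
\]
By \eqref{pt}, the right side of \eqref{id} is then at least
\[
\int_0^T\!\!\int_\Omega\Big(\frac12-\gamma|\psi|\Big)|\bv|^2\dd x\dd t\ge\frac14\int_0^T\|\bv\|^2\dd t .
\]
So $(\bu,\xi,\U)$ is the unique optimal triplet.

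Suppose that \eqref{adj}, with $2\gamma|\bu|$ in place of $\B'(\bu)$, had a weak solution $(\bar\bp,\bar\varphi)$ with $\Delta\bar\bp=\U$. Then $\bar\bp=\bp$, and the second equation with its terminal condition forces $\bar\varphi=0$. The first equation reduces to $2\gamma|\bu|\bp=\B'(\bu)\bp$. But $\bu\cdot\bp=0$, so \eqref{Bprime} gives $\B'(\bu)\bp=\gamma|\bu|\bp$. Hence $\gamma\psi^2\equiv0$, a contradiction.
\end{example}

\end{document}
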